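\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Q}{\mathsf{Q}}
\DeclareMathOperator{\sinc}{sinc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Quantum Tsallis Entropy Estimation without Garbage:\\
Tight Bounds and a Threshold at Order One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum estimators for the $q$-Tsallis entropy of a distribution on $n$
labels usually query a unitary that prepares
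$\sum_i\sqrt{p_i}\ket{\phi_i}\ket{i}$, where the $\ket{\phi_i}$ are unknown
garbage states. We determine the query complexity when the garbage is absent.
For fixed $0<q<1$, large $n$ and additive error $0<\eps\le1$, it is
$\Theta\bigl((n/\eps)^{\frac1{2q}}+n^{1-q}/\eps\bigr)$ when $q\ne\frac12$ and
$\Theta(\sqrt n/\eps)$ when $q=\frac12$, with no logarithmic factors.
Thus the bound of Gao, Xiong and Li (2026) for $q<\frac12$ stays optimal up to
logarithms under this stronger oracle, while their bound for $q=\frac12$ drops
by a factor $\sqrt n$. At $q=\frac12$ we also locate the transition: if every
overlap $\braket{0|\phi_i}$ is real and at least $\cos\theta$, where
$0\le\theta\le1$, the complexity is
$\widetilde\Theta\bigl((\sqrt n+\theta^2n)/\eps\bigr)$.
The lower bounds rest on a moment-matching theorem for quantum queries that
needs only a fixed number of moments. Finally, we show that the classical
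reference vector used by Gao, Xiong and Li for $q>\frac12$ costs
$\Omega\bigl(\sqrt n\,(n/\eps)^{\frac1{2q}}\bigr)$ queries, even without garbage.
\end{abstract}

\section{Introduction}

For a distribution $P=(p_i)$ on $n$ labels and an order $0<q<1$, the power sum
and the $q$-Tsallis entropy are
\[
F_q(P)=\sum_i p_i^q,\qquad
\mathrm H_q^{\mathrm{Tsa}}(P)=\frac{F_q(P)-1}{1-q}.
\]
Recent quantum algorithms estimate these quantities from \emph{purified
access}, that is, from a unitary $U_P$ with
\begin{equation}\label{eq:oracle}
U_P\ket0\ket0=\sum_i\sqrt{p_i}\ket{\phi_i}\ket i
\end{equation}
for unknown unit vectors $\ket{\phi_i}$, called garbage states.
Gao, Xiong and Li~\cite{GXL26} reach additive error $\eps$ with
$\widetilde O((n/\eps)^{1/(2q)})$ queries when $q\le\frac12$, and with
$\widetilde O(\sqrt n\,(n/\eps)^{1/(2q)}+n^{1-q}/\eps)$ queries when
$q>\frac12$. The first bound matches a lower bound of Chen et
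al.~\cite{CGLWW26} up to logarithms.

That lower bound is lifted from classical sample complexity, and the lifting
relies on the freedom to choose the garbage. Suppose instead that we have
\emph{pure-state access}, in which the oracle prepares
$\sum_i\sqrt{p_i}\ket i$. The estimator of~\cite{GXL26} for $q\le\frac12$
starts from the uniform superposition, and the overlap of that state with
$\sum_i\sqrt{p_i}\ket i$ is $F_{1/2}(P)/\sqrt n$. Hence $O(\sqrt n/\eps)$
queries suffice at $q=\frac12$, far below the purified lower bound
$\widetilde\Omega(n/\eps)$. This suggests a question:
\begin{center}
\emph{How much of the cost of Tsallis entropy estimation is due to the garbage?}
\end{center}
We show that $q=\frac12$ is an isolated exception in $(0,1)$. At every other
order the purified lower bound survives the removal of the garbage, and it
holds with no logarithmic loss.

\subsection{Main results}

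The following definition measures the amount of garbage by an angle.

\begin{definition}[Garbage angle]\label{def:angle}
Let $0\le\theta\le1$. An oracle as in Eq.~\eqref{eq:oracle} has \emph{garbage
angle at most $\theta$} if every overlap $\braket{0|\phi_i}$ is real and at
least $\cos\theta$. Let $\Q_{q,\theta}(n,\eps)$ be the least number of queries
that suffices, for all such oracles, to estimate
$\mathrm H_q^{\mathrm{Tsa}}(P)$ to additive error $\eps$ with probability at
least $2/3$. A query is one use of $U_P$ or $U_P^\dagger$, possibly controlled.
\end{definition}

Pure-state access is the case $\theta=0$. All implicit constants may depend on
$q$, and $n_0(q)$ denotes a sufficiently large constant.

\paragraph{Tight bounds without garbage.}
Our first result settles the pure-state model for every order in $(0,1)$.

\begin{theorem}[Pure-state access]\label{thm:main}
Fix $0<q<1$. For $n\ge n_0(q)$ and $0<\eps\le1$,
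\[
\Q_{q,0}(n,\eps)=
\begin{cases}
\Theta\left(\left(\dfrac n\eps\right)^{\frac1{2q}}+\dfrac{n^{1-q}}{\eps}\right),
 & q\ne\frac12,\\[10pt]
\Theta\left(\dfrac{\sqrt n}{\eps}\right), & q=\frac12.
\end{cases}
\]
For $q<\frac12$, the upper bound also holds with arbitrary garbage.
\end{theorem}

For $q<\frac12$, removing the garbage therefore saves at most a constant
factor. The same hard instances improve the pure-state lower bound
of~\cite{WZL24} for R\'enyi entropy of order $q\ne\frac12$ by a factor
$\sqrt n$, for errors below a constant (Corollary~\ref{cor:renyi}).

\paragraph{The transition at $q=\frac12$.}
The saving at the exceptional order disappears gradually as garbage is added.

\begin{theorem}[Garbage threshold]\label{thm:angle}
For $n\ge n_0(\frac12)$, $0<\eps\le1$ and $0\le\theta\le1$,
\[
\Omega\left(\frac{\sqrt n+\theta^2n}{\eps}\right)
\le \Q_{1/2,\theta}(n,\eps)\le
\widetilde O\left(\frac{\sqrt n+\theta^2n}{\eps}\right).
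\]
The lower bound holds even if the garbage is a single qubit and the prepared
state has nonnegative amplitudes.
\end{theorem}

Up to logarithms, garbage is harmless until $\theta$ reaches $n^{-1/4}$, and
one qubit at a constant angle restores the full cost $n/\eps$.

\paragraph{The cost of a reference vector.}
For $q>\frac12$, the algorithm of~\cite{GXL26} first computes a positive vector
$r$ for which the tangent approximation
\[
G(r,P)=(1-q)\sum_i r_i^q+q\sum_i p_ir_i^{q-1}
\]
exceeds $F_q(P)$ by at most $\eps$. This step produces their extra factor
$\sqrt n$, and they suggest that a stronger reusable primitive is needed to
remove it. No primitive that outputs such a vector can do so.

\begin{theorem}[Reference vectors]\label{thm:reference}
Fix $0<q<1$, and let $n\ge n_0(q)$ and $0<\eps\le1$. Any algorithm that outputs
$r\in(0,\infty)^n$ with $G(r,P)-F_q(P)\le\eps$ with probability at least $2/3$
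makes $\Omega\bigl(\sqrt n\,(n/\eps)^{\frac1{2q}}\bigr)$ queries, even with
pure-state access.
\end{theorem}

Table~\ref{tab:bounds} places the entropy bounds next to earlier work.

\begin{table}[htbp]
\centering
\small
\caption{Queries needed for $q$-Tsallis entropy. The earlier upper bounds apply
to pure-state access, but the earlier lower bounds do not.}
\label{tab:bounds}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{ccc}
\hline
Order & Earlier work (purified access) & This work (pure-state access)\\
\hline
$0<q<\frac12$ & $\widetilde\Theta\bigl((n/\eps)^{\frac1{2q}}\bigr)$
 \cite{GXL26,XGWL26,CGLWW26} & $\Theta\bigl((n/\eps)^{\frac1{2q}}\bigr)$\\
\hline
$q=\frac12$ & $\widetilde\Theta(n/\eps)$ \cite{GXL26,XGWL26,CGLWW26}
 & $\Theta(\sqrt n/\eps)$\\
\hline
 & $\widetilde O\bigl(n^{\frac32-q}/\eps\bigr)$ \cite{GXL26,XGWL26} & \\
$\frac12<q<1$ & $\widetilde O\bigl(\sqrt n\,(n/\eps)^{\frac1{2q}}+n^{1-q}/\eps\bigr)$
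 \cite{GXL26} & $\Theta\bigl((n/\eps)^{\frac1{2q}}+n^{1-q}/\eps\bigr)$\\
 & $\widetilde\Omega\bigl((n/\eps)^{\frac1{2q}}+n^{1-q}/\eps\bigr)$
 \cite{CGLWW26} & \\
\hline
\end{tabular}
\end{table}

\subsection{Techniques overview}

\subsubsection{Proof techniques for the lower bounds}

\paragraph{A degree bound.}
We draw the amplitudes of $n-1$ labels independently at a scale $s$, from one
of two priors. After rescaling by $s$, the acceptance probability of a
$T$-query algorithm has Fourier support in a Euclidean ball of radius $2Ts$.
A point of this ball has few large coordinates. So if a prior is perturbed by a
signed measure with no low frequencies, the average acceptance probability is a
polynomial in the size of the perturbation, of degree independent of $n$.

\paragraph{Keeping the amplitudes nonnegative.}
Pure-state access forces the priors to live on a half-line, and no nonzero
finite measure on a half-line has a Fourier transform that vanishes near zero.
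We therefore connect the two priors through signed measures. The $n$-fold
product of a signed measure can have exponentially large total variation, and
controlling its effect is the main difficulty. We add to both priors a common
background on a sequence of rapidly growing scales. The background lets us
exchange negative mass at one scale for much less negative mass at the next.
Each exchange costs a factor close to one, and the product of the factors
converges.

\subsubsection{Proof techniques for the upper bounds}

For $q\ne\frac12$ we expand the power function in a Fourier series and estimate
its dyadic blocks separately. When $q>\frac12$, each block is written into a
phase by running one round of amplitude amplification on all labels at once.
The labels share their queries, and no accurate probability vector is ever
produced. For $q=\frac12$ we estimate the overlap with the uniform state and
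correct it by a term that depends quadratically on the garbage.

\subsection{Related work}

Pure-state and purified access are compared in~\cite{GL20,GHS21,WZL24}. The
closest pure-state lower bound that we know is
$\Omega(n^{1/(2q)-1/2}/\eps^{1/(2q)})$ for R\'enyi entropy, due to Wang, Zhang
and Li~\cite[Theorem~9]{WZL24}. Gur, Hsieh and Subramanian~\cite{GHS21} prove
an $\Omega(\sqrt{\log n})$ bound for Shannon entropy from quantum samples, and
\cite{JMSW24} proves copy lower bounds for testing the support size of subset
states. The entropy bound of~\cite{BKT20} concerns string oracles, and the
bounds of~\cite{CWZ25,CGLWW26,XGWL26} concern purified access.

Priors with matching moments are a standard tool for sample lower bounds, both
classical~\cite{JVHW15,WY16} and quantum~\cite{Wan26}. Those arguments match
about $\log n$ moments, and the query bounds lifted from them carry logarithmic
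losses. Our degree bound is a form of the polynomial method~\cite{BBCMW01}, in
the spirit of Zhandry's polynomials in a mixing parameter~\cite{Zha12}.

The use of an overlap to compute $\sum_i\sqrt{p_ip_i'}$ goes back at least
to~\cite{AT03}. Our algorithms also borrow linear phase oracles from
tomography~\cite{vACGN23}, amplified Taylor series from~\cite{BCCKS15}, and the
repetition schedule of robust phase estimation~\cite{KLY15}. Representing power
sums by random linear phases resembles stable sketching~\cite{Ind06}, and the
bordered matrix in Section~\ref{sec:half} resembles the augmented system
of~\cite{Dal24}. Uniform initialization and grouping by coarse estimates are
taken from~\cite{GXL26}.

\section{Preliminaries}

\subsection{Notations}

Labels are $0,\dots,n-1$, and $a_i=\sqrt{p_i}$. Vector norms are Euclidean, and
$\widetilde O$ hides powers of $\log(n/\eps)$. The letters $c,C$ denote positive
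constants that may change between occurrences. Since $q$ is fixed, we work with
additive error $\eps$ in $F_q(P)$; this changes only the constants.

For a finite signed measure $\tau$, let
$\widehat\tau(\xi)=\int e^{-\ii x\xi}\,d\tau(x)$. We identify integrable
functions with the measures that have them as densities, and write
$g_{[R]}(x)=R^{-1}g(x/R)$. A bounded continuous function on $\R^N$ is
\emph{$B$-bandlimited} if its distributional Fourier transform is supported in
$\{\|\xi\|\le B\}$. By the Paley--Wiener--Schwartz theorem, this holds whenever
it extends to an entire function with $|f(z)|\le e^{B\|\operatorname{Im}z\|}$.

We use two classical inequalities for a real polynomial $g$ of degree at most
$d$. If $|g|\le M$ on $[-L,L]$, then $|g'|\le Md^2/L$ there (Markov). If
$|g|\le M$ on $[\alpha,\beta]$ with $0<\alpha<\beta$, then comparison with the
Chebyshev polynomial gives
\begin{equation}\label{eq:cheb}
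|g(0)|\le M\exp\left(2d\sqrt{\alpha/(\beta-\alpha)}\right).
\end{equation}

\subsection{Quantum subroutines}

A block-encoding of a matrix is a unitary that has it as its top-left block.

\begin{lemma}[Amplitude estimation~\cite{BHMT02}]\label{lem:ae}
Suppose that a unitary procedure accepts with probability at most a known
$\bar p$. This probability can be estimated to error $\Delta$, with failure
probability $\delta\le\frac12$, from
$O((1+\sqrt{\bar p}/\Delta+1/\sqrt\Delta)\log(1/\delta))$ uses of the procedure
and its inverse.
\end{lemma}

\begin{lemma}[Simulation and inversion~\cite{LC19,GSLW19}]\label{lem:qsvt}
Let a block-encoding of $A$ be given, and let $0<\delta\le\frac12$. If $A$ is
Hermitian and $V\ge0$, then $e^{\ii VA}$ can be implemented to error $\delta$
with $O(V+\log(1/\delta))$ uses. If $\|A^{-1}\|\le\kappa$ with $\kappa\ge2$,
then $A^{-1}/(2\kappa)$ can be block-encoded to error $\delta$ with
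$O(\kappa\log(\kappa/\delta))$ uses.
\end{lemma}

We also need the following estimator at very high precision. Its second term
has no logarithmic factor, as the proof in~\cite{GXL26} shows.

\begin{lemma}[{\cite[Theorem 5.2 and its proof]{GXL26}}]\label{lem:gxl}
For $\frac12<q<1$, the power sum $F_q(P)$ can be estimated to error $\eps\le1$
with probability at least $5/6$ using
$\widetilde O(\sqrt n\,(n/\eps)^{1/(2q)})+O(n^{1-q}/\eps)$ purified queries.
\end{lemma}

\section{Moment matching with a fixed number of moments}\label{sec:moments}

This section proves the analytic result behind the entropy lower bounds. Set
$K=27$. All constants in this section are absolute.

\begin{theorem}[Dimension-free moment matching]\label{thm:moments}
There are a constant $B>0$ and a probability measure $\nu$ on $[0,\infty)$ with
finite fourth moment for which the following holds. Let $\pi_0,\pi_1$ be
probability measures on $[0,1]$ whose moments of order less than $K$ agree, and
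put $\mu_b=\frac12(\pi_b+\nu)$. Then, for every $N\ge1$ and every
$B$-bandlimited $f:\R^N\to[-1,1]$,
\[
\left|\int f\,d\mu_1^{\otimes N}-\int f\,d\mu_0^{\otimes N}\right|\le\frac1{10}.
\]
\end{theorem}

\subsection{Two Fourier lemmas}

For a $B$-bandlimited $f$ and a finite signed measure $\mu$ on $\R$, define
$\Phi(\mu)=\int f\,d\mu^{\otimes N}$.

\begin{lemma}[Degree bound]\label{lem:degree}
If $\widehat\tau$ vanishes on $[-1/R,1/R]$, then $t\mapsto\Phi(\mu+t\tau)$ is a
polynomial of degree at most $(BR)^2$.
\end{lemma}

\begin{proof}
The coefficient of $t^d$ is a sum of integrals $\int f\,d\lambda$, where
$\lambda$ is a product measure with $d$ factors equal to $\tau$. Its transform
$\widehat\lambda$ vanishes on the ball of radius $\sqrt d/R$. Suppose that
$\sqrt d/R>B$. Choose an even Schwartz function $\chi$ whose transform is
supported in this ball and equals one near the ball of radius $B$. Then
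$f*\chi=f$ and $\chi*\lambda=0$, so
$\int f\,d\lambda=\int f\cdot(\chi*\lambda)=0$.
\end{proof}

Let $\rho(x)=(1+|x|)^{-K-2}$. Fix a real even Schwartz function $k$ with
$\widehat k=1$ on $[-1,1]$.

\begin{lemma}[Low-frequency part]\label{lem:low}
Let $\sigma$ be a signed measure whose moments of order $0,\dots,K-1$ vanish.
Suppose that either $|\sigma|\le A\rho$, or $\sigma$ is supported on $[0,1]$
and has total variation at most $A$. Then, for all $L\ge1$,
\[
|\sigma*k_{[L]}|\le CA\,L^{-K}\rho_{[L]}.
\]
\end{lemma}

\begin{proof}
Let $E(x,y)$ be $k_{[L]}(x-y)$ minus its Taylor polynomial of degree $K-1$ at
$y=0$. Then $\sigma*k_{[L]}(x)=\int E(x,y)\,d\sigma(y)$. If $|x|\le2L$ or
$|y|\le|x|/2$, Taylor's theorem and the decay of $k^{(K)}$ give
\[
|E(x,y)|\le C|y|^KL^{-K}\rho_{[L]}(x).
\]
Since $\int|y|^K\,d|\sigma|\le CA$, this part of the integral is bounded as
claimed.

It remains to treat $|x|>2L$ and $|y|>|x|/2$, which contributes only in the
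case $|\sigma|\le A\rho$. On this region $|\sigma|$ has density at most
$CA|x|^{-K-2}$, so the term $k_{[L]}(x-y)$ contributes at most $CA|x|^{-K-2}$.
The Taylor term of order $m<K$ obeys the same bound, because
\[
|k_{[L]}^{(m)}(x)|\le C|x|^{-m-1},\qquad
\int_{|y|>|x|/2}|y|^m\rho(y)\,dy\le C|x|^{m-K-1}.
\]
Finally, $|x|^{-K-2}\le CL^{-K}\rho_{[L]}(x)$ when $|x|>2L$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:moments}}

\begin{proof}
Let $R$ be a sufficiently large constant and set $B=1/(2R)$. Let $u$ be the
indicator function of $[0,1]$. For $j\ge0$, define
\[
R_j=R^{2^j},\qquad \rho_j=\rho_{[R_j]},\qquad u_j=u_{[R_j]},\qquad
\beta_j=R_j^{-5},\qquad \eta_j=R_j^{-16}.
\]
Note that $R_{j+1}=R_j^2$. Take
\[
\nu=2\sum_{j\ge0}\beta_ju_j+\Bigl(1-2\sum_{j\ge0}\beta_j\Bigr)\delta_0.
\]
Its fourth moment is at most $2\sum_jR_j^{-1}$, and $\mu_0\ge\sum_j\beta_ju_j$.

\paragraph{Step 1: moving negative mass to the next scale.}
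Subtract from $\rho$ a polynomial restricted to $[0,1]$, chosen so that the
difference $\zeta$ has vanishing moments of order $0,\dots,K-1$. This is
possible because the Gram matrix of the monomials on $[0,1]$ is invertible.
Then $|\zeta|\le C\rho$ and $\zeta\ge\rho-Cu$. Put
\[
\tau_j=\zeta_{[R_j]}-\zeta_{[R_j]}*k_{[R_{j+1}]}.
\]
The transform of $\tau_j$ vanishes on $[-1/R_{j+1},1/R_{j+1}]$; in particular,
$\tau_j$ has total mass zero. Applying Lemma~\ref{lem:low} to $\zeta$ with
$L=R_j$ and then dilating by $R_j$ gives
\begin{equation}\label{eq:tau}
\tau_j\ge\rho_j-Cu_j-CR_j^{-27}\rho_{j+1}.
\end{equation}

\paragraph{Step 2: bounding $\Phi$ on signed measures.}
Let $\mathcal C_j$ be the set of finite signed measures $\mu$ of total mass one
such that
\[
\mu\ge-\eta_j\rho_j+\sum_{l\ge j}(\beta_lu_l-\eta_l\rho_l),
\]
and let $M_j=\sup_{\mu\in\mathcal C_j}|\Phi(\mu)|$. We claim that $M_0\le2$.

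The negative part of any $\mu\in\mathcal C_j$ has mass at most $3\eta_j$. Hence
$M_j\le(1+6\eta_j)^N$, and $\limsup_{j\to\infty}M_j\le1$ for our fixed $N$.

Let $\mu\in\mathcal C_j$ and $2\eta_j\le t\le R_j^{-6}$. By Eq.~\eqref{eq:tau},
\[
\mu+t\tau_j\ge(t-2\eta_j)\rho_j+(\beta_j-Ct)u_j-CtR_j^{-27}\rho_{j+1}
+\sum_{l\ge j+1}(\beta_lu_l-\eta_l\rho_l).
\]
For $R\ge C$, the first two terms are nonnegative and
$CtR_j^{-27}\le R_j^{-32}=\eta_{j+1}$. Thus $\mu+t\tau_j\in\mathcal C_{j+1}$.
By Lemma~\ref{lem:degree}, $\Phi(\mu+t\tau_j)$ is a polynomial in $t$ of degree
at most $R_j^4$. It is bounded by $M_{j+1}$ on $[2\eta_j,R_j^{-6}]$, so
Eq.~\eqref{eq:cheb} yields
\[
M_j\le M_{j+1}\exp\left(2R_j^4\sqrt{4R_j^{-10}}\right)=M_{j+1}\,e^{4/R_j}.
\]
Iterating gives $M_0\le\exp(4\sum_jR_j^{-1})\le2$, whatever the value of $N$.

\paragraph{Step 3: connecting the two priors.}
Let $\sigma=\mu_1-\mu_0$ and $\sigma_j=\sigma*k_{[R_j]}$. Each $\sigma_j$ has
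total mass zero, and $|\sigma_j|\le CR_j^{-27}\rho_j$ by Lemma~\ref{lem:low}.
The transform of $\sigma-\sigma_0$ vanishes on $[-1/R,1/R]$ and $(BR)^2<1$, so
Lemma~\ref{lem:degree} gives
\[
\Phi(\mu_1)=\Phi(\mu_0+\sigma_0).
\]
Now consider $g_j(t)=\Phi(\mu_0+t\sigma_j+(1-t)\sigma_{j+1})$. The transform of
$\sigma_j-\sigma_{j+1}$ vanishes on $[-1/R_{j+1},1/R_{j+1}]$, so $g_j$ has
degree at most $R_j^4$. For $|t|\le R_j^9$ we have
$|t\sigma_j|\le\eta_j\rho_j$ and $|(1-t)\sigma_{j+1}|\le\eta_{j+1}\rho_{j+1}$.
The argument of $\Phi$ then lies in $\mathcal C_0$, and $|g_j(t)|\le2$ by
Step~2. Markov's inequality gives
\[
|\Phi(\mu_0+\sigma_j)-\Phi(\mu_0+\sigma_{j+1})|=|g_j(1)-g_j(0)|
\le\frac{2R_j^8}{R_j^9}=\frac2{R_j}.
\]
Since $\sigma_j\to0$ in total variation, $\Phi(\mu_0+\sigma_j)\to\Phi(\mu_0)$.
Summing over $j$ gives $|\Phi(\mu_1)-\Phi(\mu_0)|\le2\sum_jR_j^{-1}\le1/10$.
\end{proof}

\section{Lower bounds for Tsallis entropy estimation}\label{sec:lower}

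\subsection{The hard oracles}

We apply Theorem~\ref{thm:moments} to
\[
\pi_b=2^{1-K}\sum_{m\equiv b\ (\mathrm{mod}\ 2)}\binom Km\delta_{m/K},
\qquad b\in\{0,1\}.
\]
Integration against $\pi_1-\pi_0$ is a multiple of a $K$-th finite difference.
So the moments of order less than $K$ agree, and for smooth $h$,
\begin{equation}\label{eq:difference}
\left|\int h\,d(\mu_1-\mu_0)\right|\ge(2K)^{-K}\min_{[0,1]}|h^{(K)}|.
\end{equation}

Let $N=n-1$, $0\le\theta\le1$ and $s>0$. Write $\ket o=\ket0\ket0$ and
$\ell(x)=\sqrt{(1+x)^2+\theta^2}$. For $x\in\R^N$, define
\[
\ket w=s\sum_{i=1}^N\bigl((1+x_i)\ket0+\theta\ket1\bigr)\ket i,
\qquad U(x)=\exp\bigl(\ket w\bra o-\ket o\bra w\bigr).
\]
The matrix $U(x)$ is real orthogonal for every $x$, and
\[
U(x)\ket o=\cos\|w\|\,\ket o+\sinc\|w\|\,\ket w,\qquad \sinc z=\frac{\sin z}{z}.
\]
If all $x_i\ge0$ and $\|w\|\le1$, this state has nonnegative amplitudes and
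garbage angle at most $\arctan\theta\le\theta$. Its distribution $P_x$ satisfies
\begin{equation}\label{eq:Fx}
F_q(P_x)=\cos^{2q}\|w\|+(s\sinc\|w\|)^{2q}\sum_{i=1}^N\ell(x_i)^{2q},
\qquad \|w\|^2=s^2\sum_{i=1}^N\ell(x_i)^2.
\end{equation}
When $\theta=0$, the garbage qubit can be omitted.

\begin{lemma}[From moments to queries]\label{lem:reduction}
Let $\Delta=|\int\ell^{2q}\,d(\mu_1-\mu_0)|$. There are constants $C_1,c_1>0$,
depending only on $q$, with the following property. If $\Delta\sqrt N\ge C_1$
and $s=(C_1\eps/(N\Delta))^{1/(2q)}$ satisfies $s^2N\le c_1$, then
$\Q_{q,\theta}(n,\eps)\ge B/(2s)$.
\end{lemma}

\begin{proof}
\textbf{Separation.}
Draw $x\sim\mu_b^{\otimes N}$. The fourth moment of $\mu_b$ is bounded. By
Chebyshev's inequality, with probability at least $0.99$ both sums in
Eq.~\eqref{eq:Fx} are within $C\sqrt N$ of their means. For small $c_1$, this
event implies $\|w\|\le1$.

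The number $\bar w^2=s^2N\int\ell^2\,d\mu_b\le1$ does not depend on $b$,
because $\ell^2$ is a quadratic polynomial. Both $\cos^{2q}\sqrt z$ and
$\sinc^{2q}\sqrt z$ are Lipschitz on $[0,1]$. Hence, on the same event,
$F_q(P_x)$ differs from
\[
F^{(b)}=\cos^{2q}\bar w+(s\sinc\bar w)^{2q}N\int\ell^{2q}\,d\mu_b
\]
by at most $C(s^2+s^{2q}\cdot s^2N+s^{2q})\sqrt N\le Cs^{2q}\sqrt N$. On the
other hand,
\[
|F^{(1)}-F^{(0)}|\ge\tfrac12s^{2q}N\Delta
\ge\tfrac12C_1\max\{\eps,\,s^{2q}\sqrt N\}.
\]
Run a $T$-query estimator and compare its output with the midpoint of
$F^{(0)}$ and $F^{(1)}$. For large $C_1$, this identifies $b$ with probability
at least $0.99\cdot\frac23$. If $f(x)$ is the probability that the test outputs
$1$ on oracle $U(x)$, the means of $f$ under the two priors therefore differ by
more than $0.3$.

\textbf{Bandwidth.}
The function $f$ takes values in $[0,1]$ on all of $\R^N$, since $U(x)$ is
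always unitary. The exponent defining $U(x)$ is affine in $x$. At a complex
point $x+\ii y$, its affine extension is a real antisymmetric matrix plus a
matrix of norm $s\|y\|$. By the Lie product formula, the entire extensions of
$U$ and $U^\dagger=U^{-1}$ have norm at most $e^{s\|y\|}$, as do their
controlled versions. With measurements deferred, $f$ is a matrix element of a
product of $2T$ such factors and fixed contractions. Thus
$|f(x+\ii y)|\le e^{2Ts\|y\|}$, and $f$ is $2Ts$-bandlimited.
Theorem~\ref{thm:moments} now forces $2Ts>B$.
\end{proof}

\subsection{Proof of the lower bounds in Theorems~\ref{thm:main}
and~\ref{thm:angle}}

\paragraph{The term $n^{1-q}/\eps$.}
Let the oracle rotate $\ket0$ by an angle $\alpha$ towards
$N^{-1/2}\sum_{i=1}^N\ket i$. The power sum is
$\cos^{2q}\alpha+N^{1-q}\sin^{2q}\alpha$. For large $n$, its derivative on
$[\pi/6,\pi/3]$ is at least $cN^{1-q}$. So there are two pure-state oracles at
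operator distance $O(\eps/N^{1-q})$ whose power sums differ by $3\eps$. After
$T$ queries the final states are at distance $O(T\eps/N^{1-q})$, which gives
$T=\Omega(n^{1-q}/\eps)$. This holds for every $q$ and $\theta$.

\paragraph{The term $(n/\eps)^{1/(2q)}$ for $q\ne\frac12$.}
Take $\theta=0$, so that $\ell^{2q}=(1+x)^{2q}$. Since $2q$ is not an integer,
Eq.~\eqref{eq:difference} shows that $\Delta$ is a positive constant. Moreover,
$s^2N=O(N^{1-1/q})$ tends to zero. Lemma~\ref{lem:reduction} applies for large
$n$ and gives $\Omega((n/\eps)^{1/(2q)})$.

\paragraph{The term $\theta^2n/\eps$ for $q=\frac12$.}
By monotonicity in $\theta$, we may assume that $\theta$ is below a small
constant. Uniformly on $[0,1]$,
\[
\ell(x)=1+x+\frac{\theta^2}{2(1+x)}+O(\theta^4).
\]
The linear part integrates to zero against $\mu_1-\mu_0$. Applying
Eq.~\eqref{eq:difference} to $1/(1+x)$ gives $\Delta\ge c\theta^2$. Also
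$s^2N\le C_1^2/(N\Delta^2)$. Both hypotheses of Lemma~\ref{lem:reduction}
therefore hold once $\theta^2\sqrt N$ exceeds a constant, and we obtain
$\Omega(\theta^2n/\eps)$. For smaller $\theta$, this bound follows from
$\Omega(\sqrt n/\eps)$. \qed

\begin{corollary}[R\'enyi entropy]\label{cor:renyi}
Fix $q\in(0,1)\setminus\{\frac12\}$. For large $n$ and all $\eps$ below a
constant depending on $q$, estimating $\frac1{1-q}\ln F_q(P)$ to error $\eps$
from pure-state access requires $\Omega((n/\eps)^{1/(2q)})$ queries.
\end{corollary}

\begin{proof}
Consider the instances above with $\theta=0$, built for any error at most one.
On the event used in Lemma~\ref{lem:reduction}, they have
$F_q(P_x)\le1+O(s^{2q}N)=O(1)$. An $\eps$-estimate of the R\'enyi entropy
therefore gives a $C\eps$-estimate of $F_q(P_x)$. Apply the same argument with
error $C\eps\le1$.
\end{proof}

\section{Matching estimators}\label{sec:upper}

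We use one fact about Fourier series. Suppose that a periodic function is
smooth away from the multiples of its period, and equals $|x|^{2q}$ times a
smooth function near zero. Then its $k$-th coefficient is $O(|k|^{-1-2q})$.
To see this, cut it off smoothly at distance $1/|k|$ from zero, bound the inner
part directly, and integrate the outer part by parts four times.

\subsection{An optimal estimator for $0<q<\frac12$}

Here the garbage is arbitrary. Write $p_i=\sin^2t_i$ and
$|\sin t|^{2q}=\sum_{k\ge0}c_k\cos2kt$. Block $j$ consists of the indices
$2^j\le k<2^{j+1}$. Its weight $W_j=\sum|c_k|$ is $O(2^{-2qj})$. Choose $J$ with
$2^J=\Theta((n/\eps)^{1/(2q)})$ so that the blocks $j>J$ contribute at most
$\eps/2$ to $F_q(P)$. The term $k=0$ is known.

The $k$-th power of the Grover iterate that marks label $i$ has expectation
$\cos2kt_i$ in the state of Eq.~\eqref{eq:oracle}. Choose $i$ uniformly, choose
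$k$ in block $j$ with probability $|c_k|/W_j$, and run a Hadamard test with the
sign of $c_k$. This uses $O(2^j)$ queries, and its $\pm1$ outcome has mean equal
to the contribution of block $j$ divided by $nW_j$.

Let $\gamma_j=c\,2^{-(1-2q)(J-j)/4}$, with $c$ chosen so that
$\sum_{j\le J}\gamma_j\le\frac13$. By Lemma~\ref{lem:ae}, estimating block $j$
to error $\eps\gamma_j$ with failure probability $\gamma_j$ costs
\[
O\left(2^j\cdot\frac{n2^{-2qj}}{\eps\gamma_j}\log\frac1{\gamma_j}\right)
=O\left(2^J\,2^{-(1-2q)(J-j)/2}\right).
\]
The total error is at most $\eps$ with probability at least $2/3$, and the total
cost is $O(2^J)$. \qed

\subsection{An optimal estimator for $\frac12<q<1$}

In this subsection the oracle gives pure-state access. Let
$g(x)=\sum_kc_ke^{\ii\xi_kx}$ be a real-valued finite sum. We say that $g$ has
\emph{weight} $W$ and \emph{frequency} $\Xi\ge1$ if $\sum_k|c_k|\le W$ and all
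$|\xi_k|\le\Xi$. For a known set $S$ of at most $m$ labels, write
$g(S)=\sum_{i\in S}g(a_i)$.

\begin{lemma}[Nonlinear phases]\label{lem:phase}
If $W\le\frac12$ and $\delta\le\frac12$, the phase $e^{\ii g(S)}$ can be
applied, controlled on a qubit, to error $\delta$ with
$O(\Xi(\sqrt{mW}+\log^2(1/\delta)))$ queries.
\end{lemma}

\begin{proof}
\textbf{Linear phases.}
Suppose that a register holds a real vector $v$ with $\|v\|\le V$. A known
unitary, controlled on $v$, prepares a unit vector whose flagged part is $v/V$.
Composing its inverse with $U_P$ block-encodes the diagonal matrix with entries
$\langle a,v\rangle/V$. By Lemma~\ref{lem:qsvt}, the map
$\ket v\mapsto e^{\ii\langle a,v\rangle}\ket v$ costs $O(V+\log(1/\delta))$
queries.

\textbf{One label.}
Expand $e^{\ii g(x)}=\sum_\sigma b_\sigma e^{\ii\xi_\sigma x}$ over sequences
$\sigma=(k_1,\dots,k_l)$ of any length $l\ge0$, where
\[
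b_\sigma=\frac{\ii^lc_{k_1}\cdots c_{k_l}}{l!},\qquad
\xi_\sigma=\xi_{k_1}+\dots+\xi_{k_l}.
\]
We have $\sum_\sigma|b_\sigma|\le e^W<2$. Discard zero terms, and add two
cancelling terms of length and frequency zero so that the sum equals $2$. Define
\[
\ket\chi=\sum_\sigma\sqrt{|b_\sigma|/2}\,\ket\sigma,\qquad
D\ket\sigma=\frac{b_\sigma}{|b_\sigma|}e^{\ii\xi_\sigma x}\ket\sigma,\qquad
Z=I-2\ket\chi\bra\chi.
\]
With $z=e^{\ii g(x)}$, we have $\bra\chi D\ket\chi=z/2$ and $|z|=1$. It follows
that
\[
ZD\ket\chi=D\ket\chi-z\ket\chi,\qquad
ZD^\dagger ZD\ket\chi=-zD^\dagger\ket\chi,\qquad
-DZD^\dagger ZD\ket\chi=z\ket\chi.
\]
Just before each use of $D$ or $D^\dagger$, every amplitude has modulus at most
twice the corresponding amplitude of $\ket\chi$. So a length $l\ge1$ has
probability at most $2W^l/l!$.

\textbf{All labels.}
Give each $i\in S$ its own register, and run this circuit with $x=a_i$ on all
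registers in parallel. Up to known phases, each of the three layers of $D$ or
$D^\dagger$ is a single linear phase with $|v_i|\le\Xi l_i$, where $l_i$ is the
length held in register $i$.

The ideal state is a product state, so the $l_i$ are independent, and
$\mathbb E\sum_il_i^2=O(mW)$. For a suitable $L=O(\log((2+mW)/\delta))$, a union
bound gives $\max_il_i\le L$ except with probability $c\delta^2$. A Chernoff
bound for the variables $\min\{l_i,L\}^2$ then gives
\[
\sum_il_i^2=O\bigl(mW+L^2\log(1/\delta)\bigr)=O\bigl(mW+\log^3(1/\delta)\bigr)
\]
except with probability $2c\delta^2$. We apply each linear phase only to basis
states with $\|v\|\le V$, where $V=C\Xi(\sqrt{mW}+\log^2(1/\delta))$. For small
$c$, the errors of the three layers sum to at most $\delta/2$. Truncating the
registers to a finite dimension adds arbitrarily little error and no queries.
\end{proof}

\begin{lemma}[Trigonometric sums]\label{lem:trig}
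Let $g$ have any weight $W$, and put $\omega=W/\eps$. Then $g(S)$ can be
estimated to error $\eps$, with failure probability $\delta\le\frac12$, using
$O(E(\omega)\log(1/\delta))$ queries, where
\[
E(\omega)=\Xi\left(\sqrt{m\omega}+\omega\sqrt m+\omega\log^2(2+\omega)\right).
\]
\end{lemma}

\begin{proof}
If $m\omega\le1$, output zero. Otherwise let $\lambda_l=2^l/(mW)$ for
$0\le l\le L$, where $L$ is least with $\lambda_L\ge1/\eps$. The function
$\lambda_lg$ has weight $\omega_l=2^l/m$. Split it into $\lceil2\omega_l\rceil$
equal parts and apply Lemma~\ref{lem:phase} to each. This implements
$e^{\ii\lambda_lg(S)}$ to small constant error with $O(E(\omega_l))$ queries.

Using $O(\log(1/\delta)+L-l)$ Hadamard tests, determine $\lambda_lg(S)$ modulo
$2\pi$ to within $\frac12$, with failure probability $\delta2^{l-L-1}$. Since
$|\lambda_0g(S)|\le1$, the first estimate has no ambiguity modulo $2\pi$. Each
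estimate then removes the ambiguity in the next, and the last one gives $g(S)$
to error $\eps$. We have $E(2\omega')\ge\sqrt2E(\omega')$ for all $\omega'$, and
$\omega_L<2\omega$. The costs therefore sum to $O(E(\omega)\log(1/\delta))$.
\end{proof}

\begin{lemma}[Power sum of a group]\label{lem:group}
Let $\frac12<q<1$, and suppose that $a_i\le A\le1$ for all $i\in S$, with $A$
known. Then $\sum_{i\in S}p_i^q$ can be estimated to error $\eps\le1$, with
failure probability $\delta\le\frac12$, using
\[
O\left(\left(\left(\frac m\eps\right)^{\frac1{2q}}
+A^{2q-1}\,\frac{\sqrt m+\log^2(2/\eps)}{\eps}\right)\log\frac1\delta\right)
\]
queries.
\end{lemma}

\begin{proof}
Fix a real $2\pi$-periodic $h$ that equals $|x|^{2q}$ on $[-1,1]$ and is smooth
outside $2\pi\mathbb Z$. Then $p_i^q=A^{2q}h(a_i/A)$ on $S$. The terms
$2^j\le|k|<2^{j+1}$ of the Fourier series of $A^{2q}h(x/A)$ have frequency
$\Xi_j=2^{j+1}/A$ and weight $C\Xi_j^{-2q}$. Keep the known constant term and
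those blocks $j=0,\dots,J$, if any, with $\Xi_j\le C(m/\eps)^{1/(2q)}$. The
remaining blocks contribute at most $\eps/2$.

Set $\kappa=\frac14\min\{1-q,2q-1\}$ and
$\gamma_j=c\,2^{-\kappa\min\{j,J-j\}}$, where $\sum_j\gamma_j\le\frac12$. Apply
Lemma~\ref{lem:trig} to block $j$ with error $\eps\gamma_j$ and failure
probability $\delta\gamma_j$. Here $\omega=O(1/\eps)$, so the cost is
\[
O\left(\gamma_j^{-2}\left(\Xi_j^{1-q}\sqrt{\frac m\eps}
+\Xi_j^{1-2q}\,\frac{\sqrt m+\log^2(2/\eps)}{\eps}\right)\log\frac1\delta\right).
\]
Use $\gamma_j^{-2}\le C2^{2\kappa(J-j)}$ in the first term and
$\gamma_j^{-2}\le C2^{2\kappa j}$ in the second. The two geometric sums are
dominated by $j=J$ and $j=0$, respectively, and give the stated bound.
\end{proof}

\paragraph{Complete estimator.}
If $\eps\le n^{-C}$ for a large $C=C(q)$, Lemma~\ref{lem:gxl} already gives
$O(n^{1-q}/\eps)$ queries. So assume that $\log(1/\eps)=O(\log n)$, and set
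$M=\lceil\min\{n,\eps^{-1/q}\}\rceil$.
\begin{enumerate}
\item Draw $O(M\log n)$ samples, with empirical frequencies $\widehat p_i$. By
a Chernoff bound, $p_i\le2(\widehat p_i+1/M)$ for all $i$ with probability at
least $0.99$.
\item Form the groups $S_0=\{i:\widehat p_i<1/M\}$ and
$S_b=\{i:2^{b-1}/M\le\widehat p_i<2^b/M\}$ for $1\le b\le1+\log_2M$. Their sizes
are at most $m_0=n$ and $m_b=2^{1-b}M$. The amplitudes in $S_b$ are at most
$A_b$, where $A_b^2=\min\{1,2^{b+2}/M\}$.
\item Let $\gamma_b=c\,2^{-(1-q)b/4}$, with $\sum_b\gamma_b\le\frac14$. Apply
Lemma~\ref{lem:group} to each $S_b$ with error $\eps\gamma_b$ and failure
probability $\gamma_b$, and return the sum.
\end{enumerate}
By a union bound, the error is at most $\eps$ with probability at least $2/3$.

\paragraph{Query complexity.}
Since $M\le2\sqrt n\,\eps^{-1/(2q)}$ and $\frac1{2q}>\frac12$, the sampling
costs $O((n/\eps)^{1/(2q)})$. The group $S_0$ costs
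$O((n/\eps)^{1/(2q)}+M^{1/2-q}\sqrt n/\eps)$. The second term equals
$n^{1-q}/\eps$ if $M=n$, and is at most $\sqrt n\,\eps^{-1/(2q)}$ otherwise.

For $b\ge1$ we have $A_b^2\le8/m_b$ and $m_b\le2^{1-b}n$. Hence $S_b$ costs
\[
O\left(2^{(1-q)b/2}\left(2^{-b/2}\left(\frac n\eps\right)^{\frac1{2q}}
+2^{-(1-q)b}\,\frac{n^{1-q}}\eps+\frac{\log^2n}\eps\right)\right).
\]
The first two terms decrease geometrically in $b$. The third sums to
$O(n^{(1-q)/2}\log^2n/\eps)$. The total is
$O((n/\eps)^{1/(2q)}+n^{1-q}/\eps)$. \qed

\subsection{An estimator for $q=\frac12$ at every garbage angle}\label{sec:half}

Let $x_i=a_i\braket{0|\phi_i}\ge0$ and $y_i^2=p_i-x_i^2$. Since $\theta\le1$, we
have $y_i^2\le x_i^2\tan^2\theta\le4\theta^2x_i^2$. The overlap of the prepared
state with $\ket0\otimes n^{-1/2}\sum_i\ket i$ is $n^{-1/2}\sum_ix_i$. A
Hadamard test and Lemma~\ref{lem:ae} estimate $\sum_ix_i$ to error $\eps/2$,
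with failure probability $1/6$, using $O(\sqrt n/\eps)$ queries. For $\theta=0$
this sum is $F_{1/2}(P)$, which completes the proof of Theorem~\ref{thm:main}.

For Theorem~\ref{thm:angle}, put $\Lambda=1+2\theta\sqrt n$. It suffices to
estimate $\sum_i(a_i-x_i)$ to error $\eps/2$, with failure probability $1/6$,
using $\widetilde O(\Lambda^2/\eps)$ queries.

\paragraph{Discretization.}
Let $h=1/\ln(Cn/\eps)$ and $t_k=e^{kh}$. For $z>0$, Poisson summation gives
\[
\frac{2h}\pi\sum_{k\in\mathbb Z}\frac{t_kz^2}{z^2+t_k^2}
=\frac{zh}\pi\sum_{k\in\mathbb Z}\operatorname{sech}(kh-\ln z)
=z\left(1+O(e^{-\pi^2/h})\right),
\]
and the outer expressions both vanish at $z=0$. Apply this to each $a_i$ and
$x_i$. Up to error $\eps/10$, the sum $\sum_i(a_i-x_i)$ equals
$\frac{2h}\pi\sum_kt_kI(t_k)$, where
\[
I(t)=\sum_i\frac{t^2y_i^2}{(p_i+t^2)(x_i^2+t^2)}\le\min\{\Lambda^2,t^{-2}\}.
\]
By this bound, the nodes outside $[c\eps/\Lambda^2,C/\eps]$ contribute at most
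$\eps/10$. There remain $L=O(\log^2(n/\eps))$ nodes. At each of them we
estimate $I(t)$ to error $\eps/(10Lt)$ with failure probability $1/(6L)$.

\paragraph{Encoding $I(t)$ as a probability.}
Let $\ket y$ be the part of the prepared state whose garbage is orthogonal to
$\ket0$. Its component on label $i$ has squared norm $y_i^2$. Let $X$ multiply
label $i$ by $x_i$. Since $x_i=\bra0\bra iU_P\ket0\ket0$, one query on ancillary
registers block-encodes $X$. Adjoin a basis vector $\ket\bot$ and define
\[
M_t=\begin{pmatrix}X+\ii t&\Lambda^{-1}\ket y\\0&t\end{pmatrix},
\qquad\text{so that}\qquad
tM_t^{-1}\ket\bot=\ket\bot-\Lambda^{-1}(X+\ii t)^{-1}\ket y.
\]
We have $\|(X+\ii t)^{-1}\ket y\|^2=\sum_iy_i^2/(x_i^2+t^2)\le\Lambda^2$, and
hence $\|M_t^{-1}\|\le2/t$.

On a second register, let $Y_i=\ket{\psi_i}\bra\bot+\ket\bot\bra{\psi_i}$, where
$\ket{\psi_i}=a_i\ket{\phi_i}\ket i$ is the projection of the prepared state
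onto label $i$. Then $Y_i^2\ket\bot=p_i\ket\bot$, so
$\|(Y_i+\ii t)^{-1}\ket\bot\|^2=1/(p_i+t^2)$. Also
$\|(Y_i+\ii t)^{-1}\|\le1/t$.

Linear combinations of block-encodings give $M_t/(2+t)$ and, controlled on $i$,
$(Y_i+\ii t)/(2+t)$ with $O(1)$ queries. By Lemma~\ref{lem:qsvt}, we can
block-encode $\frac t4M_t^{-1}$ and $\frac t4(Y_i+\ii t)^{-1}$ to error
$(\eps/n)^C$ with $\widetilde O(1+1/t)$ queries. Apply the first to $\ket\bot$
and reject the component $\ket\bot$. Then apply the second to a fresh
$\ket\bot$, controlled on the label in the first register. Up to negligible
error, this procedure succeeds with probability $I(t)/(256\Lambda^2)$.

\paragraph{Query complexity.}
By Lemma~\ref{lem:ae}, the node $t$ costs
\[
\widetilde O\left(\left(1+\frac1t\right)\Lambda
\left(\frac{\min\{\Lambda t,1\}}{\eps}+\sqrt{\frac t\eps}\right)\right).
\]
This is $\widetilde O(\Lambda^2/\eps)$ for $c\eps/\Lambda^2\le t\le1$, and
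$\widetilde O(\Lambda/\eps)$ for $1\le t\le C/\eps$. Summing over the nodes
completes the proof of Theorem~\ref{thm:angle}. \qed

\section{A lower bound for reference vectors}

A good reference vector reveals most bits of a hidden string. We bound the rate
at which these bits can be learned by a standard adversary
argument~\cite{FG98,Amb02}. Related tomography bounds appear in~\cite{vACGN23}.

\begin{proof}[Proof of Theorem~\ref{thm:reference}]
\textbf{Instances.}
Let $m=\lfloor(n-1)/2\rfloor$, and name $2m$ of the nonzero labels $(i,0)$ and
$(i,1)$ for $1\le i\le m$. Put $t=(C\eps/m)^{1/q}$. For large $n$ we have
$mt\le1$; let $\alpha=\arcsin\sqrt{mt}$. For $z\in\{0,1\}^m$, use the
pure-state oracle $e^{\alpha K_z}$, where
\[
K_z=\frac1{\sqrt m}\sum_{i=1}^m\bigl(\ket{i,z_i}\bra0-\ket0\bra{i,z_i}\bigr).
\]
It gives probability $t$ to $(i,z_i)$ and probability zero to $(i,1-z_i)$.

\textbf{Decoding.}
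The difference $G(r,P)-F_q(P)$ is the sum over labels of
$d(p,r)=(1-q)r^q+qpr^{q-1}-p^q$, which is nonnegative by concavity. Guess $z_i$
by choosing the label of pair $i$ with the larger reference value. If the guess
is wrong, then either the empty label has $r\ge t/2$ or the occupied label has
$r\le t/2$. The function $d(0,\cdot)$ is increasing, and $d(t,\cdot)$ is
decreasing on $(0,t)$. So this pair contributes at least
$\min\{d(0,t/2),d(t,t/2)\}\ge ct^q$. For large $C$, a successful output thus
gives at most $m/10$ wrong guesses. For uniform $z$ and $i$, the guess is
correct with probability at least $\frac23\cdot\frac9{10}=0.6$.

\textbf{Progress per query.}
Let $\ket{\Psi_z}$ be the state of the algorithm with measurements deferred, and
let $z'$ be $z$ with bit $i$ flipped. Define
$D=\mathbb E_{z,i}[1-\operatorname{Re}\braket{\Psi_z|\Psi_{z'}}]$. Initially
$D=0$. At the end, the average trace distance between the two states is at
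least $0.2$ and at most $\sqrt{2D}$, so $D\ge0.02$.

View each query as an evolution for time $\alpha$ under $\pm K_z$, possibly
controlled. Let $\Pi_i$ project the query register onto pair $i$. During the
evolution,
\[
\left|\frac{d}{d\tau}\braket{\Psi_z|\Psi_{z'}}\right|
\le\sqrt{\frac2m}\,\bigl(\|\Pi_i\Psi_z\|+\|\Pi_i\Psi_{z'}\|\bigr).
\]
By Cauchy--Schwarz, $\mathbb E_i\|\Pi_i\Psi_z\|\le m^{-1/2}$ for every $z$, and
$(z',i)$ has the same law as $(z,i)$. So one query increases $D$ by at most
$2\sqrt2\,\alpha/m$, and the other gates leave it unchanged. The number of
queries is therefore
\[
\Omega(m/\alpha)=\Omega\bigl(\sqrt{m/t}\bigr)
=\Omega\bigl(\sqrt n\,(n/\eps)^{\frac1{2q}}\bigr).\qedhere
\]
\end{proof}

\section{Discussion}

These results describe how far the bounds of~\cite{GXL26} can be improved by
removing the garbage. Below order $\frac12$, only logarithmic factors can be
saved, and they can be saved with purified access as well. At order $\frac12$,
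a factor $\sqrt n$ can be saved, and the saving fades as the garbage angle grows
from $n^{-1/4}$ to a constant. Above order $\frac12$, pure-state access removes
the extra factor $\sqrt n$ from the first term, but only for algorithms that do
not compute an $\eps$-accurate reference vector.

Three limitations should be noted. Our estimator for $q>\frac12$ needs
pure-state access, so it gives no new upper bound for purified access. It also
keeps a register for every label, and we have not optimized its gates or
space. Finally, the upper bound in Theorem~\ref{thm:angle} uses the assumption
that the overlaps $\braket{0|\phi_i}$ are real. We do not know whether small
unknown complex phases have the same threshold.

\section*{Declaration of AI Use}

This manuscript, including its proofs, was produced by an AI system (Claude).
It has not been checked by a human reader or by a proof assistant.

\begin{thebibliography}{99}
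\small

\bibitem{AT03} D.~Aharonov and A.~Ta-Shma. Adiabatic quantum state generation
and statistical zero knowledge. \emph{STOC}, 2003.

\bibitem{Amb02} A.~Ambainis. Quantum lower bounds by quantum arguments.
\emph{J. Comput. Syst. Sci.} 64, 2002.

\bibitem{vACGN23} J.~van Apeldoorn, A.~Cornelissen, A.~Gily\'en and
G.~Nannicini. Quantum tomography using state-preparation unitaries.
\emph{SODA}, 2023.

\bibitem{BBCMW01} R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca and R.~de Wolf.
Quantum lower bounds by polynomials. \emph{J. ACM} 48, 2001.

\bibitem{BCCKS15} D.~W. Berry, A.~M. Childs, R.~Cleve, R.~Kothari and R.~D.
Somma. Simulating Hamiltonian dynamics with a truncated Taylor series.
\emph{Phys. Rev. Lett.} 114, 090502, 2015.

\bibitem{BHMT02} G.~Brassard, P.~H{\o}yer, M.~Mosca and A.~Tapp. Quantum
amplitude amplification and estimation. \emph{Contemp. Math.} 305, 2002.

\bibitem{BKT20} M.~Bun, R.~Kothari and J.~Thaler. The polynomial method strikes
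back: tight quantum query bounds via dual polynomials. \emph{Theory Comput.}
16, 2020.

\bibitem{CGLWW26} K.~Chen, M.~Gao, T.~Li, Q.~Wang and X.~Wang. Quantum
multi-level estimation of functionals of discrete distributions. \emph{ICALP},
2026. arXiv:2605.03685.

\bibitem{CWZ25} K.~Chen, Q.~Wang and Z.~Zhang. A list of complexity bounds for
property testing by quantum sample-to-query lifting. arXiv:2512.01971, 2025.

\bibitem{Dal24} A.~M. Dalzell. A shortcut to an optimal quantum linear system
solver. arXiv:2406.12086, 2024.

\bibitem{FG98} E.~Farhi and S.~Gutmann. Analog analogue of a digital quantum
computation. \emph{Phys. Rev. A} 57, 1998.

\bibitem{GXL26} C.~Gao, Z.~Xiong and L.~Li. Quantum Tsallis entropy estimation:
near-optimal bounds and high-precision improvements. arXiv:2610.22983, 2026.

\bibitem{GL20} A.~Gily\'en and T.~Li. Distributional property testing in a
quantum world. \emph{ITCS}, 2020.

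\bibitem{GSLW19} A.~Gily\'en, Y.~Su, G.~H. Low and N.~Wiebe. Quantum singular
value transformation and beyond: exponential improvements for quantum matrix
arithmetics. \emph{STOC}, 2019.

\bibitem{GHS21} T.~Gur, M.-H. Hsieh and S.~Subramanian. Sublinear quantum
algorithms for estimating von Neumann entropy. arXiv:2111.11139, 2021.

\bibitem{Ind06} P.~Indyk. Stable distributions, pseudorandom generators,
embeddings, and data stream computation. \emph{J. ACM} 53, 2006.

\bibitem{JMSW24} F.~G. Jeronimo, N.~Magrafta, J.~Slote and P.~Wu. Coherence in
property testing: quantum-classical collapses and separations. Preprint, 2024.

\bibitem{JVHW15} J.~Jiao, K.~Venkat, Y.~Han and T.~Weissman. Minimax estimation
of functionals of discrete distributions. \emph{IEEE Trans. Inf. Theory} 61,
2015.

\bibitem{KLY15} S.~Kimmel, G.~H. Low and T.~J. Yoder. Robust calibration of a
universal single-qubit gate set via robust phase estimation. \emph{Phys. Rev.
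A} 92, 062315, 2015.

\bibitem{LC19} G.~H. Low and I.~L. Chuang. Hamiltonian simulation by
qubitization. \emph{Quantum} 3, 163, 2019.

\bibitem{Wan26} Q.~Wang. A unified complexity framework for quantum property
testing. arXiv:2608.02600, 2026.

\bibitem{WZL24} X.~Wang, S.~Zhang and T.~Li. A quantum algorithm framework for
discrete probability distributions with applications to R\'enyi entropy
estimation. \emph{IEEE Trans. Inf. Theory} 70, 2024. arXiv:2212.01571.

\bibitem{WY16} Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large
alphabets via best polynomial approximation. \emph{IEEE Trans. Inf. Theory} 62,
2016.

\bibitem{XGWL26} Z.~Xiong, C.~Gao, Q.~Wang and L.~Li. Towards quantum
query-optimal R\'enyi entropy estimation. arXiv:2610.19936, 2026.

\bibitem{Zha12} M.~Zhandry. Secure identity-based encryption in the quantum
random oracle model. \emph{CRYPTO}, 2012.

\end{thebibliography}

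\end{document}
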